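\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\def\x{{\bf x}}
\def\z{{\bf z}}
\def\e{{\bf e}}
\def\K{{\bf K}}
\def\XM{{\mathcal X}}
\def\HM{{\mathcal H}}
\def\FM{{\mathcal F}}
\def\NM{{\mathcal N}}
\def\PM{{\mathcal P}}
\def\RB{{\mathbb R}}
\def\EB{{\mathbb E}}
\def\df{\mathrm{df}}

\title{Universal Consistency of Coherence Functions\\ at Vanishing Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The coherence function is a smoothed hinge loss with a temperature parameter and an explicit link to class probabilities. Zhang, Dai and Jordan proved that the associated kernel classifier is universally consistent at a fixed temperature. We extend their theorem to arbitrary temperature sequences and weaken its condition on the regularization parameter. We then show that the survival of class probabilities in the hinge limit depends on the kernel. If the kernel norm is a Dirichlet form, the probability estimate can remain strongly universally consistent as the temperature tends to zero. For every twice continuously differentiable kernel, and for the usual radial kernels in dimension at least two, no such temperature sequence is universally consistent. This holds however slowly the temperature decreases, for every regularization sequence, and after any monotone recalibration. For the Gaussian kernel and all Mat\'ern kernels we obtain necessary and sufficient conditions on the two parameter sequences. In this family the temperature may vanish only in dimension one and with smoothness $\nu\le 1/2$.
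\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Large-margin classifiers differ in what they reveal about the conditional class probability. The population minimizer of the logistic loss determines this probability. That of the hinge loss, used by the support vector machine (SVM), determines only the Bayes rule \citep{Zhang04,BT07}. The \emph{coherence functions} of \citet{ZDJ12} connect the two cases through a temperature $\rho>0$. Each of them has an invertible link to the class probability, and they converge to the hinge loss as $\rho\to0$.

For fixed $\rho$, \citet{ZDJ12} proved strong universal consistency of the kernel classifier when the regularization parameter satisfies $\gamma_n\to0$ and $n\gamma_n^2/\log n\to\infty$. This does not cover the limit that motivates the construction. Suppose that $\rho=\rho_n$ tends to zero with the sample size, so that the method approaches the SVM. Can it still estimate the class probability for every distribution? The usual comparison of risks would require an excess risk of order $o(\rho_n)$, and there are no distribution-free rates from which to obtain this \citep[Chapter~7]{DGL96}.

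In this paper we answer the question for two large classes of kernels. We first extend the consistency theorem for the classifier to all temperature sequences. At fixed temperature, $\gamma_n\to0$ and $\inf_n n\gamma_n>0$ are enough for strong consistency of both the classifier and the probability estimate. For \emph{Markovian} kernels, such as the Laplace kernel on an interval, the probability estimate also tolerates $\rho_n\to0$. For \emph{rigid} kernels, which include all smooth kernels, it never does. Moreover, no monotone transformation of the fitted function repairs it.

For the Gaussian and Mat\'ern kernels we complete these results with matching lower bounds. This determines exactly which sequences $(\rho_n,\gamma_n)$ give a universally consistent probability estimate. For example, if the temperature is bounded, the condition for the Laplace kernel on $[0,1]$ is that $\gamma_n\to0$ and $n^2\gamma_n\rho_n\to\infty$. For the same kernel on $[0,1]^2$, it is necessary that $\inf_n\rho_n>0$.

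Section~\ref{sec:form} fixes the setting and reviews earlier work. Section~\ref{sec:main} gives the consistency and inconsistency theorems. Section~\ref{sec:exact} gives the exact conditions, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Large-Margin Classifiers}\label{sec:form}

Let $\XM\subset\RB^d$ be compact, and let $(\x_i,y_i)$, $i\ge1$, be independent draws from a distribution $P$ on $\XM\times\{1,-1\}$. We write $P_X$ for the input distribution, $\eta(\x)=\Pr(Y=1|X=\x)$, and $P_n$ for the empirical measure of the first $n$ draws. A function $f$ predicts $1$ where $f>0$ and $-1$ elsewhere. Its error probability is $\Psi_f$, and the Bayes error is $\hat\Psi$.

\subsection{The Coherence Loss}

The coherence function and the $C$-loss are
\[
V_\rho(z)=\rho\log\Big(1+\exp\frac{1-z}{\rho}\Big),\qquad C_\rho(z)=\frac{V_\rho(z)}{V_\rho(0)}.
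\]
We have $0\le V_\rho(z)-[1-z]_+\le\rho\log2$ and $(1+\rho)/2\le V_\rho(0)\le1+\rho$. Put
\[
w_1(t)=\frac1{1+e^{(t-1)/\rho}},\qquad w_2(t)=\frac1{1+e^{-(t+1)/\rho}},\qquad S=w_1+w_2,\qquad p_\rho=\frac{w_2}{S}.
\]
Then $1<S<2$, and $p_\rho$ is the link derived by \citet{ZDJ12}. Indeed, the conditional risk $R(\eta,t)=\eta C_\rho(t)+(1-\eta)C_\rho(-t)$ satisfies
\begin{equation}\label{eq:grad}
-V_\rho(0)\,\partial_tR(\eta,t)=\eta w_1(t)-(1-\eta)w_2(t)=S(t)\big(\eta-p_\rho(t)\big).
\end{equation}
We write $\triangle R(\eta,t)=R(\eta,t)-\inf_rR(\eta,r)$.

\subsection{The Regularization Approach}

Throughout, $K$ is a continuous kernel that is \emph{universal}: its reproducing kernel Hilbert space $(\HM,\|\cdot\|)$ is dense in $C(\XM)$. Consequently $\HM$ is dense in $L_1(P_X)$, and the functions $K_\x=K(\x,\cdot)$ at distinct points are linearly independent. Given positive sequences $\rho_n$ and $\gamma_n$, let $\hat f_n=\hat\alpha+\hat h$ solve
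\begin{equation}\label{eq:creg}
\min_{\alpha\in\RB,\;h\in\HM}\;\frac1n\sum_{i=1}^nC_{\rho_n}\big(y_i(\alpha+h(\x_i))\big)+\frac{\gamma_n}2\|h\|^2,
\end{equation}
and let $\hat\eta_n=p_{\rho_n}(\hat f_n)$. \emph{All our results hold both with the offset $\alpha$ and with $\alpha$ fixed at zero.} The solution exists and is unique, except when the offset is present and all labels agree. In that case we put $\hat f_n\equiv y_1\cdot\infty$ and extend $w_1,w_2,p_\rho$ by continuity.

The classifier is \emph{universally consistent} if $\Psi_{\hat f_n}\to\hat\Psi$ in probability for every $P$. The estimate $\hat\eta_n$ is universally consistent if $\int|\hat\eta_n-\eta|\,dP_X\to0$ in probability for every $P$. We add the word \emph{strongly} when the convergence is almost sure.

We often omit the index $n$. With $\tau=\gamma V_\rho(0)$, the optimality conditions for (\ref{eq:creg}) are
\begin{equation}\label{eq:kkt}
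\tau\hat h=\frac1n\sum_{i=1}^na(\x_i,y_i)K_{\x_i},\qquad a(\x,1)=w_1(\hat f(\x)),\quad a(\x,-1)=-w_2(\hat f(\x)),
\end{equation}
together with $P_na=0$ if the offset is present. Comparison with the zero function gives
\begin{equation}\label{eq:norm}
\gamma\|\hat h\|^2\le2 .
\end{equation}

\subsection{Earlier Results on Consistency}

\citet[Section~3.4]{ZDJ12} fix $\rho$ and assume $\gamma_n\to0$. Using the theory of \citet{Steinwart05}, they show that the classifier is strongly universally consistent if $n\gamma_n^2/\log n\to\infty$. Without the offset, they obtain universal consistency if $n\gamma_n^2\to\infty$.

For a fixed loss, weaker conditions are known. Leave-one-out arguments need only $n\gamma_n\to\infty$ for convergence in probability without the offset \citep{Zhang04}. Clipping and capacity assumptions permit smaller $\gamma_n$ \citep[Chapter~7]{SC08}; see \citet{SLS26} for a recent general framework. Our treatment of classification, and of temperatures bounded away from zero, uses these ideas and the effective dimension \citep{CDV07}.

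Less is known when the loss approaches the hinge loss. \citet{MZJ14} computed the calibration function of $V_\rho$ and let the smoothing depend on $n$, in order to bound the classification error over a ball of $\HM$. The large-margin unified machines of \citet{LZW11} form another family with a hinge limit, for which \citet{FX19} proved comparison inequalities. At the limit itself, \citet{BT07} related sparseness to the loss of probability information. We know of no earlier result on universal consistency of the probability estimate along such a limit.

The contraction property that we use comes from the theory of Dirichlet forms \citep{FOT11}. Kernels of this type were considered for ridge regression by \citet{TS22}. Related work for fixed losses bounds the smooth calibration error of kernel methods \citep{FF25}, which is a weaker criterion than the distance to $\eta$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
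\section{Coherence Functions at Varying Temperature}\label{sec:main}

\subsection{Definitions}

Two combinations of the parameters govern the results:
\[
\bar\gamma_n=\gamma_n(1+\rho_n)^2,\qquad\lambda_n=\gamma_n\rho_n(1+\rho_n).
\]
At low temperature they behave like $\gamma_n$ and $\gamma_n\rho_n$. Note that $\lambda/2\le\rho\tau\le\lambda\le\bar\gamma$.

Let $\K=[K(\x_i,\x_j)]$ be the $n\times n$ kernel matrix and let $\df_n(\delta)=\mathrm{tr}\,[\K(\K+n\delta{\bf I})^{-1}]$. A positive sequence $\delta_n$ is \emph{admissible} if $\EB\,\df_n(\delta_n)=o(n)$ for every $P$. Any sequence larger than an admissible one is admissible.

We call $K$ \emph{Markovian} if $\psi\circ h\in\HM$ and $\|\psi\circ h\|\le\|h\|$ for every $h\in\HM$ and every $1$-Lipschitz $\psi:\RB\to\RB$ with $\psi(0)=0$.

We call $K$ \emph{rigid} if $\XM$ contains a nonempty open subset $O$ of $\RB^d$ and one of the following holds:
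\begin{enumerate}
\item[(R1)] $K$ is twice continuously differentiable on $O\times O$.
\item[(R2)] $K(\x,\x')=1-v(|\x-\x'|)$ with $v\in C^2(0,\infty)$. As $t\to0$, we have $v(t)/t^2\to\infty$ and $v(rt)/v(t)\to r^\beta$ for all $r>0$, where $0<\beta\le2$ and $d+\beta>2$.
\end{enumerate}

Our main examples are on $[0,1]^d$ and have a fixed width $\sigma>0$. They are the Gaussian kernel $\exp(-|\x-\x'|^2/\sigma^2)$ and the Mat\'ern kernel of smoothness $\nu>0$. The latter is translation invariant, equals one on the diagonal, and has Fourier transform proportional to $(\sigma^{-2}+|\xi|^2)^{-\nu-d/2}$. The case $\nu=1/2$ is the Laplace kernel $\exp(-|\x-\x'|/\sigma)$. For small $\delta>0$ put
\[
\NM(\delta)=\Big(\frac{\log(1/\delta)}{\log\log(1/\delta)}\Big)^{d}\quad\text{(Gaussian)},\qquad\NM(\delta)=\delta^{-d/(2\nu+d)}\quad\text{(Mat\'ern)}.
\]

\subsection{Properties}

We need bounds on the link and the risk whose dependence on $\rho$ is explicit.

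\begin{proposition}\label{prop:link}
Let $\rho>0$, $\eta\in[0,1]$ and $t\in\RB$. Then
\begin{enumerate}
\item[\emph{(i)}] $p_\rho(1-p_\rho)|2p_\rho-1|\le\rho\,p_\rho'\le1/4$;
\item[\emph{(ii)}] $\triangle R(\eta,t)\ge\frac{2\rho}{1+\rho}\,(p_\rho(t)-\eta)^2$;
\item[\emph{(iii)}] $\triangle R(\eta,t)\ge(2\eta-1)^2/16$ whenever $t(2\eta-1)\le0$.
\end{enumerate}
\end{proposition}

Part (ii) is, up to normalization, the inequality of \citet{ZDJ12}. It degenerates as $\rho\to0$, whereas (iii) does not. The next two propositions make the definitions concrete.

\begin{proposition}\label{prop:df}
For every $K$, a sequence with $\inf_nn\delta_n>0$ is admissible. For the Gaussian and Mat\'ern kernels, a sequence $\delta_n\to0$ with $\NM(\delta_n)=o(n)$ is admissible.
\end{proposition}

\begin{proposition}\label{prop:ex}
Let $\XM=[0,1]^d$.
\begin{enumerate}
\item[\emph{(i)}] The Mat\'ern kernel is Markovian if $d=1$ and $\nu\le1/2$, and rigid otherwise.
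\item[\emph{(ii)}] The kernel $\exp(-|\x-\x'|^\beta/\sigma^\beta)$, $0<\beta\le2$, is Markovian if $d=1$ and $\beta\le1$, and rigid otherwise.
\end{enumerate}
\end{proposition}

\subsection{Consistency}

\begin{theorem}\label{thm:pos}
Let $K$ be universal, and let $\rho_n$ and $\gamma_n$ be positive sequences with $\bar\gamma_n\to0$.
\begin{enumerate}
\item[\emph{(i)}] If $\bar\gamma_n$ is admissible, the classifier is strongly universally consistent.
\item[\emph{(ii)}] If $\lambda_n$ is admissible and $\inf_n\rho_n>0$, then $\hat\eta_n$ is strongly universally consistent.
\item[\emph{(iii)}] If $\lambda_n$ is admissible and $K$ is Markovian, then $\hat\eta_n$ is strongly universally consistent.
\end{enumerate}
\end{theorem}

For fixed $\rho$, Proposition~\ref{prop:df} shows that (i) and (ii) apply whenever $\gamma_n\to0$ and $\inf_nn\gamma_n>0$. This contains both assertions of \citet{ZDJ12}. The proof of (iii) makes no use of the excess risk. It tests the optimality conditions (\ref{eq:kkt}) against monotone functions of $\hat f_n$, including $\hat\eta_n$ itself.

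\subsection{Inconsistency}

For a rigid kernel the assumption $\inf_n\rho_n>0$ cannot be weakened at all, even if the link is replaced.

\begin{theorem}\label{thm:neg}
Let $K$ be universal and rigid. Let $\rho_n$ and $\gamma_n$ be any positive sequences with $\inf_n\rho_n=0$. Then there are a distribution $P$ and a constant $c>0$ such that
\[
\limsup_{n\to\infty}\;\EB\int|\psi_n(\hat f_n)-\eta|\,dP_X\ge c
\]
for every sequence of nondecreasing maps $\psi_n:[-\infty,\infty]\to[0,1]$. These maps may depend on $P$ and, measurably, on the data. If $\gamma_n\to0$, one can take $c=10^{-3}$.
\end{theorem}

The theorem covers the link $p_{\rho_n}$, the same link with a refitted temperature, increasing sigmoids as in \citet{Platt99}, and isotonic regression. The distribution $P$ does not depend on $n$. By Proposition~\ref{prop:ex}-(ii) and Theorem~\ref{thm:pos}-(iii), the inequality $d+\beta>2$ in (R2) is sharp.

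The idea is as follows. To report a probability strictly between $1/2$ and $1$, the function $\hat f_n$ must stay within $O(\rho_n)$ of $1$. For a rigid kernel, a small mass of negative examples beside a thin cluster of points tilts $\hat f_n$ across the cluster by an amount independent of $\rho_n$. Most of the cluster then leaves the required window. A category argument produces one distribution for which this happens at infinitely many sample sizes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Gaussian and Mat\'ern Kernels}\label{sec:exact}

\subsection{The Exact Conditions}

\begin{theorem}\label{thm:exact}
Let $K$ be a Gaussian or Mat\'ern kernel on $[0,1]^d$, and let $\rho_n$ and $\gamma_n$ be arbitrary positive sequences. Then $\hat\eta_n$ is universally consistent if and only if all of the following hold:
\begin{enumerate}
\item[\emph{(a)}] $\gamma_n(1+\rho_n)^2\to0$;
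\item[\emph{(b)}] $\NM\big(\gamma_n\rho_n(1+\rho_n)\big)=o(n)$;
\item[\emph{(c)}] $\inf_n\rho_n>0$, or $K$ is a Mat\'ern kernel with $d=1$ and $\nu\le1/2$.
\end{enumerate}
In that case $\hat\eta_n$ and the classifier are both strongly universally consistent.
\end{theorem}

Table~\ref{tab:cond} spells out the conditions for bounded temperatures. By contrast, Theorem~\ref{thm:pos}-(i) shows that the classifier is consistent for \emph{every} bounded temperature sequence once $\gamma_n\to0$ and $\NM(\gamma_n)=o(n)$.

\begin{table}[ht]
\centering
\caption{Conditions that, together with $\gamma_n\to0$, are necessary and sufficient for universal consistency of $\hat\eta_n$ when $\sup_n\rho_n<\infty$.}\label{tab:cond}
\medskip
\begin{tabular}{l|l|l}\hline
Kernel & Temperature & Regularization\\ \hline
Mat\'ern, $d=1$ and $\nu\le1/2$ & no separate condition & $n^{1+2\nu}\gamma_n\rho_n\to\infty$\\
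Mat\'ern, all other cases & $\inf_n\rho_n>0$ & $n^{1+2\nu/d}\gamma_n\to\infty$\\
Gaussian & $\inf_n\rho_n>0$ & $\log(1/\gamma_n)=o(n^{1/d}\log n)$\\ \hline
\end{tabular}
\end{table}

\subsection{The Relationship with the SVM}

Let $\hat\alpha_0+\hat h_0$ be an SVM solution with penalty $\frac\tau2\|h\|^2$. The objective (\ref{eq:creg}), multiplied by $V_\rho(0)$, exceeds the SVM objective by an amount in $[0,\rho\log2]$. Both objectives are convex functions plus $\frac\tau2\|h\|^2$. Adding their quadratic growth inequalities at the two minimizers gives
\[
\|\hat h-\hat h_0\|^2\le\frac{\rho\log2}{\tau}\le\frac\rho\gamma .
\]
Take $\XM=[0,1]$, no offset, $\gamma_n=n^{-1/2}$ and $\rho_n=1/n$. Then the difference between $\hat f_n$ and the SVM solution tends to zero uniformly. With the Laplace kernel, $p_{\rho_n}(\hat f_n)$ nevertheless recovers $\eta$ for every distribution. With the Gaussian kernel, no monotone function of $\hat f_n$ does so.

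%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{sec:concl}

We have extended the consistency theorem for the coherence loss to arbitrary temperature sequences. Classification tolerates a vanishing temperature for every universal kernel. Probability estimation tolerates it for Markovian kernels and never for rigid ones. For the Gaussian and Mat\'ern kernels, our conditions for probability estimation are necessary and sufficient. We have not treated probability estimation at vanishing temperature for kernels outside the two classes, and we do not claim necessity of the conditions for classification alone.

\appendix

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Proof of Proposition~\ref{prop:link}}

Write $p=p_\rho$. Differentiating $\log\frac p{1-p}=\log w_2-\log w_1$ gives $\rho p'=p(1-p)(2-S)$. Part (i) follows from
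\[
1\ge2-S\ge|w_2-w_1|=S|2p-1|\ge|2p-1|.
\]
By (\ref{eq:grad}), $\triangle R(\eta,t)$ is the integral of $S|p-\eta|/V_\rho(0)$ over the interval between $t$ and $p^{-1}(\eta)\in[-\infty,\infty]$. Since $S/V_\rho(0)\ge4\rho p'/(1+\rho)$, part (ii) follows.

For $0\le r\le1/2$ we have $2-S(r)\le2e^{-1/(2\rho)}$, so $p'(r)\le1$. Hence $p(r)-1/2\le r$ for all $r\ge0$. Combining this with (i) gives $p(r)-1/2\le2r/(1+\rho)$. By symmetry we may assume in (iii) that $\eta>1/2$ and $t\le0$. Then
\[
\triangle R(\eta,t)\ge\triangle R(\eta,0)\ge\frac1{1+\rho}\int_0^\infty\Big[\eta-\frac12-\frac{2r}{1+\rho}\Big]_+dr=\frac{(2\eta-1)^2}{16}.
\]

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Proof of Proposition~\ref{prop:df}}

We first record a standard approximation property of Sobolev spaces.

\begin{lemma}\label{lem:poly}
Let $K$ be a Mat\'ern kernel. For every $h\in\HM$ and every cube $B\subset[0,1]^d$ of side $r$, there is a polynomial $\Pi$ of degree at most $\lfloor\nu\rfloor$ with $\sup_B|h-\Pi|\le Cr^\nu\|h\|$. The constant $C$ depends only on $K$.
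\end{lemma}

\begin{proof}
The function $h$ has an extension whose norm in $H^{\nu+d/2}(\RB^d)$ is at most $C\|h\|$. Split its Fourier transform at $|\xi|=1/r$. By the Cauchy--Schwarz inequality, the high-frequency part is bounded by $Cr^\nu\|h\|$. Likewise, the derivatives of order $m=\lfloor\nu\rfloor+1$ of the low-frequency part are bounded by $Cr^{\nu-m}\|h\|$. Take a Taylor polynomial of the low-frequency part.
\end{proof}

Suppose that $E\subset\HM$ is a subspace with $\sup_\x\mathrm{dist}(K_\x,E)^2\le\epsilon$. Then $\K$ is a sum of two positive semidefinite matrices, one of rank at most $\dim E$ and one of trace at most $n\epsilon$. Weyl's inequalities give
\begin{equation}\label{eq:dfb}
\df_n(\delta)\le\dim E+\epsilon/\delta .
\end{equation}
The set $\{K_\x:\x\in\XM\}$ is compact, so a finite-dimensional $E$ exists for every $\epsilon>0$. This proves the first assertion.

For a Mat\'ern kernel, divide $[0,1]^d$ into $k^d$ equal cubes. In each, place a scaled copy of a fixed finite set that is unisolvent for polynomials of degree $\lfloor\nu\rfloor$. Let $E$ be spanned by the $K_\x$ at these points. Every $h\perp E$ vanishes at the points, so Lemma~\ref{lem:poly} and equivalence of norms on polynomials give $\sup|h|\le Ck^{-\nu}\|h\|$. Thus $\df_n(\delta)\le C(k^d+k^{-2\nu}/\delta)$. The choice $k=\lceil\delta^{-1/(2\nu+d)}\rceil$ gives $\df_n(\delta)\le C\NM(\delta)$.

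For the Gaussian kernel, the functions
\begin{equation}\label{eq:onb}
\sqrt{(2/\sigma^2)^{|m|}/m!}\;\x^m\,e^{-|\x|^2/\sigma^2},\qquad m\in\{0,1,\dots\}^d,
\end{equation}
form an orthonormal basis of $\HM$ \citep{SHS06}. Let $E$ be spanned by those with $|m|<k$. Then $\dim E\le k^d$, and we can take $\epsilon=(2d/\sigma^2)^k/k!$. For small $\delta$ and $k=\lceil2\log(1/\delta)/\log\log(1/\delta)\rceil$ we have $\epsilon\le\delta$. So (\ref{eq:dfb}) again gives $\df_n(\delta)\le C\NM(\delta)$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Proof of Proposition~\ref{prop:ex}}

The Gaussian kernel and the Mat\'ern kernels with $\nu>1$ satisfy (R1). The remaining kernels are smooth off the diagonal. For the Mat\'ern kernel, $v(t)\sim ct^{2\nu}$ if $\nu<1$, and $v(t)\sim ct^2\log(1/t)$ if $\nu=1$ \citep[Chapter~2]{Stein99}. In (ii), $v(t)\sim(t/\sigma)^\beta$. This gives (R2) in the stated cases.

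Now let $d=1$. Suppose that the reciprocal of the Fourier transform of the kernel is a Bernstein function of $\xi^2$ that is positive at zero. That is, it equals
\[
b_0+b_1\xi^2+\int_0^\infty(1-e^{-r\xi^2})\,m(dr)
\]
with $b_0>0$, $b_1\ge0$ and a nonnegative measure $m$. By Plancherel's theorem, the squared kernel norm on $\RB$ is
\[
b_0\int h^2+b_1\int(h')^2+\frac12\iint\big(h(x)-h(x')\big)^2j(x-x')\,dx\,dx',
\]
where $j\ge0$ is a mixture of Gaussian densities. None of these terms increases under a $1$-Lipschitz map fixing zero. The property passes to $[0,1]$, because the norm there is the least norm of an extension.

In (i), $u\mapsto(\sigma^{-2}+u)^{\nu+1/2}$ is a Bernstein function for $\nu\le1/2$. In (ii), $\exp(-(t/\sigma)^\beta)$ is integrable and completely monotone for $\beta\le1$, so it is a mixture of functions $e^{-bt}$, $b>0$. The Fourier transform is then a bounded mixture of the functions $2b/(b^2+\xi^2)$, and hence a Stieltjes function of $\xi^2$. The reciprocal of a nonzero Stieltjes function is a Bernstein function \citep[Theorem~7.3]{SSV12}.

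%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Proof of Theorem~\ref{thm:pos}}

We begin with a uniform law of large numbers. Let $T_M$ denote clipping to $[-M,M]$.

\begin{lemma}\label{lem:ulln}
Let $\delta_n$ be admissible, let $M,L>0$, and put
\[
\FM_n=\{T_M(\alpha+h):\alpha\in\RB,\ \delta_n\|h\|^2\le M\}.
\]
Let $\phi_n(\x,y,t)$, $|t|\le M$, be nonrandom measurable functions that are bounded by $L$ and $L$-Lipschitz in $t$. Then $\sup_{u\in\FM_n}|(P_n-P)\phi_n(\x,y,u(\x))|\to0$ almost surely.
\end{lemma}

\begin{proof}
By the bounded differences inequality and the Borel--Cantelli lemma, it is enough to prove convergence in expectation. By symmetrization and contraction \citep[Chapter~11]{BLM13}, it is enough to show that the expected Rademacher average of the symmetric class $\FM_n$ tends to zero.

Fix $\epsilon>0$. Let $W\subset\RB^n$ be spanned by the constant vector and the eigenvectors of $\K$ with eigenvalue above $\epsilon n\delta_n$. Its dimension satisfies $D\le1+(1+1/\epsilon)\df_n(\delta_n)$, so $D/n\to0$ in probability. The vector $(h(\x_i))_i$ equals $\K^{1/2}{\bf b}$ for some ${\bf b}$ with $|{\bf b}|\le\|h\|$. Hence $(\alpha+h(\x_i))_i$ is within Euclidean distance $\sqrt{\epsilon nM}$ of $W$.

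Since $T_M(t)=\frac12\int_{-M}^M\mathrm{sign}(t-r)\,dr$, the set $T_M(W)$ lies in $M$ times the convex hull of the sign patterns in $\{1,-1\}^n$ realized by $W$. By Sauer's lemma there are at most $(en/D)^D$ such patterns. The maximal inequality for a finite class now bounds the Rademacher average by
\[
\sqrt{\epsilon M}+M\sqrt{2(D/n)\log(en/D)}.
\]
Take expectations, let $n\to\infty$, and then let $\epsilon\to0$.
\end{proof}

If the offset is present and $Y$ is almost surely constant, the theorem is trivial. In all other cases, almost surely, $\hat f$ is finite and (\ref{eq:kkt}) and (\ref{eq:norm}) hold for all large $n$.

\paragraph{Parts (i) and (ii).} In both parts $\bar\gamma_n$ is admissible. Put $\ell_\rho(t)=C_\rho((1+\rho)t)$. This function is decreasing and $2$-Lipschitz, with $\ell_\rho(0)=1$ and $\ell_\rho(t)\le2e^{-t}$ for $t\ge1$. Fix $M\ge2$. Clipping at $M$ increases the loss by at most $2e^{-M}$. Let
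\[
{\cal E}_\rho(g)=\int\triangle R\big(\eta,(1+\rho)g\big)\,dP_X
\]
be the excess $\ell_\rho$-risk.

We first find a finite set in $\HM$ that contains, for every $\rho$, a function $q_\rho$ with ${\cal E}_\rho(q_\rho)\le6e^{-M}$. Choose a simple function $\eta'$ with values in $[0,1]$ and $|\eta-\eta'|\le e^{-M}/(1+2M)$. Minimize the conditional $\ell_\rho$-risk for $\eta'$ pointwise over $[-M,M]$. The result has ${\cal E}_\rho\le4e^{-M}$. It belongs to the set of $[-M,M]$-valued functions of $\eta'$, which is compact in $L_1(P_X)$ and independent of $\rho$. A finite $e^{-M}$-net for this set, chosen from $\HM$, has the required property.

Let $g=T_M(\hat f/(1+\rho))$. Comparing $\hat f$ with $(1+\rho)q_\rho$ in (\ref{eq:creg}) gives
\[
P_n\ell_\rho(yg)\le P_n\ell_\rho(yq_\rho)+\tfrac12\bar\gamma\|q_\rho\|^2+2e^{-M}.
\]
By (\ref{eq:norm}), Lemma~\ref{lem:ulln} with $\delta_n=\bar\gamma_n$ applies to the left side. Hoeffding's inequality applies to the right side. Therefore $\limsup_n{\cal E}_{\rho_n}(g)\le8e^{-M}$ almost surely.

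The functions $g$ and $\hat f$ have the same sign, so Proposition~\ref{prop:link}-(iii) gives $\Psi_{\hat f}-\hat\Psi\le4\,{\cal E}_\rho(g)^{1/2}$. Next, $p_\rho(-t)=1-p_\rho(t)\le w_1(t)\le e^{-M}$ at $t=(1+\rho)M$. Hence Proposition~\ref{prop:link}-(ii) gives
\[
\int|\hat\eta-\eta|\,dP_X\le e^{-M}+\Big(\frac{1+\rho}{2\rho}\,{\cal E}_\rho(g)\Big)^{1/2}.
\]
Letting $n\to\infty$ and then $M\to\infty$ through the integers proves (i) and (ii).

\paragraph{Part (iii).} Let $\psi$ be nondecreasing and $L$-Lipschitz with $\psi(0)=0$. Then $t\mapsto t-2\psi(t)/L$ is $1$-Lipschitz, so $\|h-2\psi(h)/L\|\le\|h\|$. Expanding the square gives
\begin{equation}\label{eq:markov}
0\le\|\psi(h)\|^2\le L\,\langle h,\psi(h)\rangle .
\end{equation}
We use this inequality twice.

First, $U=w_2-w_1$ maps $\RB$ increasingly onto $(-1,1)$ and is $1/(2\rho)$-Lipschitz. Put $\tilde u=U(\hat\alpha+\hat h)-U(\hat\alpha)\in\HM$. By (\ref{eq:markov}) and (\ref{eq:kkt}),
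\[
\|\tilde u\|^2\le\frac{\langle\hat h,\tilde u\rangle}{2\rho}=\frac{P_n(a\tilde u)}{2\rho\tau}\le\frac1{\rho\tau}\le\frac2\lambda .
\]
Thus $U(\hat f)$ belongs to the class $\FM_n$ with $\delta_n=\lambda_n$ and $M=2$. The derivatives $-w_1'$, $w_2'$ and $p_\rho'=(w_1w_2'-w_2w_1')/S^2$ all lie between $0$ and $U'$. So $w_1$, $w_2$ and $p_\rho$ are $1$-Lipschitz functions of $U$ for every $\rho$, and we extend them by constants to $[-2,2]$. For any fixed $q\in\HM$, Lemma~\ref{lem:ulln} now gives
\begin{equation}\label{eq:transfer}
(P_n-P)\big[a\,(\hat\eta-\tfrac12-q)\big]\to0\quad\text{almost surely}.
\end{equation}

Second, apply (\ref{eq:markov}) with $\psi(t)=p_\rho(\hat\alpha+t)-p_\rho(\hat\alpha)$. By (\ref{eq:kkt}), $P_n[a(\hat\eta-p_\rho(\hat\alpha))]\ge0$. With the offset we have $P_na=0$, and without it $p_\rho(\hat\alpha)=1/2$. In both cases $P_n[a(\hat\eta-\frac12)]\ge0$. Moreover, (\ref{eq:kkt}) and (\ref{eq:norm}) give
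\[
|P_n(aq)|=\tau|\langle\hat h,q\rangle|\le\sqrt{2\bar\gamma}\,\|q\|\to0.
\]

Choose $q$ with $\int|\eta-\frac12-q|\,dP_X\le\epsilon$. By (\ref{eq:transfer}), (\ref{eq:grad}) and $1<S<2$, almost surely
\[
-o(1)\le\int S(\hat f)(\eta-\hat\eta)(\hat\eta-\tfrac12-q)\,dP_X\le-\int(\hat\eta-\eta)^2dP_X+2\epsilon .
\]
Letting $\epsilon\to0$ along a sequence completes the proof.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Proof of Theorem~\ref{thm:neg}}

We use Baire's theorem in the following form.

\begin{lemma}\label{lem:baire}
Let $D_n$ be continuous functions on a nonempty compact metric space. Suppose that for each nonempty open set there are infinitely many $n$ such that $D_n>c$ somewhere in the set. Then there is a point at which $D_n>c$ for infinitely many $n$.
\end{lemma}

\begin{proof}
Each set $\bigcup_{n\ge m}\{D_n>c\}$ is open and dense, so these sets have a common point.
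\end{proof}

For fixed $n$ and fixed labels, a finite $\hat f$ depends continuously on $(\x_1,\dots,\x_n)$ in the supremum norm. Indeed, the coefficients in (\ref{eq:kkt}) and the offset are bounded, and along a convergent sequence of samples every limit point satisfies the optimality conditions, whose solution is unique. Hence $w_1(\hat f(\x))$ and $\hat\eta(\x)$ are jointly continuous in $\x$ and the data. This includes the samples with $\hat f\equiv\pm\infty$, which form a set that is both open and closed.

Pass to a subsequence on which $\rho_n\to0$ and either $\gamma_n\ge c_0>0$ or $\gamma_n\to0$.

\subsection{Regularization Bounded Away from Zero}

Fix a closed cube $A\subset O$. Choose distinct $\x_+,\x_-\in A$ with $\|K_{\x_+}-K_{\x_-}\|^2\le2c_0$ such that no nontrivial combination of $K_{\x_+}$ and $K_{\x_-}$ is constant on $A$. By linear independence, at least one of any two disjoint pairs has the latter property. The set
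\[
{\cal U}=\{bK_{\x_+}+b'K_{\x_-}:\ 1/8\le|b|+|b'|\le1\}
\]
is compact in $C(A)$ and contains no constant. Take disjoint, sufficiently fine finite nets $Z_+,Z_-\subset A\setminus\{\x_+,\x_-\}$. Then there is $c_1>0$ with $\max_{Z_-}u-\min_{Z_+}u\ge c_1$ for all $u\in{\cal U}$.

Let $P$ give mass $(1-\epsilon)/2$ to each of $(\x_+,1)$ and $(\x_-,-1)$. Spread the remaining mass $\epsilon<1/2$ uniformly over $(Z_+\times\{1\})\cup(Z_-\times\{-1\})$. By (\ref{eq:norm}), $\hat f(\x_+)-\hat f(\x_-)\le2$. So at least one of $w_1(\hat f(\x_+))$ and $w_2(\hat f(\x_-))$ is at least $1/2$. By (\ref{eq:kkt}), with probability tending to one, $\tau\hat h$ is uniformly within $2\epsilon\sup|K|$ of an element of ${\cal U}$.

For small fixed $\epsilon$, there are then $\z_\pm\in Z_\pm$ with $\hat f(\z_-)>\hat f(\z_+)$. Since $\eta(\z_-)=0$ and $\eta(\z_+)=1$, every nondecreasing link has $L_1$ error at least $\epsilon/(|Z_+|+|Z_-|)$. This settles the first case.

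\subsection{Regularization Tending to Zero}

Now $\rho\to0$, $\gamma\to0$ and $\tau/\gamma\to1$.

\paragraph{Step 1: a compact family of distributions.} Fix disjoint closed cubes $A_1,A_2\subset O$, and put $\eta_0=0$, $\eta_1=2/3$, $\eta_2=4/5$. Let $\PM$ be the set of triples $(\mu_0,\mu_1,\mu_2)$ of nonnegative measures of total mass one, carried by $A_1\cup A_2$, $A_1$ and $A_2$ respectively, with $\mu_k(A_k)\ge0.499$ for $k=1,2$. This set is compact and metrizable in the weak topology. A triple defines a distribution $P$ in which a point drawn from the component $\mu_k$ has label $1$ with probability $\eta_k$. The function
\[
D_n=\EB\min\Big\{\int[1-2w_1(\hat f_n)]_+\,d\mu_1,\ \int[2w_1(\hat f_n)-1]_+\,d\mu_2\Big\}
\]
is continuous on $\PM$. The two integrals are at most $\mu_1(\hat f>1)$ and $\mu_2(\hat f<1)$.

Let $\eta^\circ=\eta_k$ on $A_k$. Then $\int|\eta-\eta^\circ|\,dP_X=\int\eta^\circ d\mu_0\le0.002$. For a nondecreasing $\psi$, the two cases $\psi(1)\ge11/15$ and $\psi(1)<11/15$ show that
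\[
\int|\psi(\hat f)-\eta^\circ|\,dP_X\ge\tfrac1{15}\min\{\mu_1(\hat f>1),\ \mu_2(\hat f<1)\}.
\]
The expected error in the theorem is thus at least $D_n/15-0.002$. This exceeds $10^{-3}$ when $D_n>1/20$. By Lemma~\ref{lem:baire}, it remains to show that each nonempty open set ${\cal G}\subset\PM$ contains a triple with $D_n>1/20$ for all large $n$.

\paragraph{Step 2: the clusters.} Choose a triple in ${\cal G}$ with finitely many atoms $\z_1,\dots,\z_m$, interior to the cubes, of masses $\pi_j>0$. Call an atom \emph{clean} if it has no $\mu_0$-mass, and let $J$ index the clean atoms. We can arrange that both labels have positive probability at each atom, and that the clean atoms in each $A_k$ have mass greater than $0.499$. To do so, first perturb the triple to make its mass constraints strict. Then discretize its components on disjoint sets. Finally, transfer a small part of each $\mu_0$-atom to $\mu_1$ or $\mu_2$.

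Let $\e$ be the first coordinate vector. Under (R1), the map $\x\mapsto K_\x$ has a continuous partial derivative in $\HM$ along $\e$ \citep[Lemma~4.34]{SC08}. Let $\Phi_j$ be its value at $\z_j$. By moving the atoms slightly, we can also arrange that
\begin{equation}\label{eq:generic}
\Phi_j\notin\mathrm{span}\{K_{\z_1},\dots,K_{\z_m}\},\qquad j\in J.
\end{equation}
Indeed, for each $j$ this is an open condition on the positions. To see that it is dense, suppose that it fails at $\z_j+r\e$ for all small $|r|$, with the other atoms fixed. Project $K_{\z_j+r\e}$ onto the orthogonal complement of the other $K_{\z_l}$. The resulting curve is nonzero and its derivative is a multiple of itself, so it stays on one line. This contradicts linear independence.

Fix $\omega\in(0,1/20]$ so small that the triple stays in ${\cal G}$ when a fraction $\omega$ of every clean atom is transferred to $\mu_0$. Require also that $1-\omega$ times the clean mass in each $A_k$ is at least $0.499$.

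Let $\zeta\in(0,1/3]$, an integer $N\ge1$, and signs $s_j$ be given. They will be chosen in Step~4, independently of $n$. For a small constant $\theta>0$, define $t=t_n\to0$ by $t^2=\theta\gamma$ under (R1), and as the least positive solution of $v(t)=\theta\gamma$ under (R2). Replace each clean atom $\z_j\in A_k$ by a cluster with two parts:
\begin{itemize}
\item an \emph{outlier} $\z_j-s_jt\e$, with $\mu_0$-mass $\omega\pi_j$;
\item the $4N$ \emph{bulk} points $\z_j+s_jt\big(i\zeta\e+(l/N)\e'\big)$, $0\le i\le3$, $0\le l<N$, which share the $\mu_k$-mass $(1-\omega)\pi_j$ equally.
\end{itemize}
Here $\e'$ is the second coordinate vector, which is needed only when $N>1$. The four bulk points with the same $l$ form a \emph{row}. Each remaining atom is regarded as a cluster with one point. For large $n$ the new triple lies in ${\cal G}$. We fix $\theta$ so small that, for large $n$,
\begin{equation}\label{eq:diam}
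\|K_\x-K_{\x'}\|^2\le\gamma/2\quad\text{for $\x,\x'$ in the same cluster}.
\end{equation}
This is possible by differentiability under (R1). Under (R2) it follows from $\|K_\x-K_{\x'}\|^2=2v(|\x-\x'|)$ and $v(rt)/v(t)\to r^\beta$, where $r$ takes finitely many values, all below $3$.

\paragraph{Step 3: balance within each cluster.} The number of support points does not depend on $n$. So with probability tending to one, every pair $(\x,y)$ has empirical frequency within $n^{-1/4}$ of its probability. We work on this event, and all estimates below are uniform on it.

Write (\ref{eq:kkt}) as $\tau\hat h=\sum_\x b_\x K_\x$, with the sum over support points. Then $\sum|b_\x|\le1$ and
\[
b_\x=P(\x,1)\,w_1(\hat f(\x))-P(\x,-1)\,w_2(\hat f(\x))+o(1).
\]
Let $B_j$ be the sum of the $b_\x$ over cluster $j$. By (\ref{eq:norm}) and (\ref{eq:diam}), $\|\sum_jB_jK_{\z_j}\|=O(\sqrt\gamma)$. Linear independence gives
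\begin{equation}\label{eq:bal}
B_j=O(\sqrt\gamma),\qquad j=1,\dots,m.
\end{equation}

By (\ref{eq:norm}) and (\ref{eq:diam}) again, $\hat f$ varies by at most $1$ on each cluster. If $\hat f>3$ somewhere on a cluster, then $w_1=o(1)$ and $w_2=1-o(1)$ throughout it. Since both labels occur there, this contradicts (\ref{eq:bal}). The case $\hat f<-3$ is symmetric. Thus $|\hat f|\le3$ on every cluster for large $n$.

If $\hat f<-1/2$ somewhere on a clean cluster, then $w_1=1-o(1)$ throughout it. This also contradicts (\ref{eq:bal}), because the proportion of positive labels is $(1-\omega)\eta_k>1/2$. Hence $w_2=1-o(1)$ on clean clusters. For $j\in J$ and large $n$ we obtain
\begin{equation}\label{eq:coef}
b_\x=-\omega\pi_j+o(1)\ \text{ at the outlier},\qquad|b_\x|\le\frac{\pi_j}{4N}\ \text{ at bulk points}.
\end{equation}
By (\ref{eq:bal}), the mean of $w_1(\hat f)$ over the bulk of a clean cluster in $A_k$ is
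\begin{equation}\label{eq:mean}
\bar w_j=\frac{1-\eta_k}{\eta_k}+\frac{\omega}{(1-\omega)\eta_k}+o(1).
\end{equation}

\paragraph{Step 4: the tilt.} We choose $\zeta$, $N$ and the signs so that, for some $c_2>0$ and all large $n$,
\begin{equation}\label{eq:tilt}
\hat f(\x')-\hat f(\x)\ge c_2\quad\text{for consecutive points $\x$ and $\x'=\x+s_jt\zeta\e$ of every row}.
\end{equation}

\emph{Case (R1).} Take $N=1$. Let $E$ be the space of combinations $\sum_jr_jK_{\z_j}$, restricted by $\sum_jr_j=0$ if the offset is present. Let $Q$ be the orthogonal projection onto $E^\perp$. The inner product of $\hat h$ with such a combination is $\sum_jr_j\hat f(\z_j)$. So Step~3 gives $\|\hat h-Q\hat h\|=O(1)$. Also $\sum_jB_jK_{\z_j}\in E$. Apply $Q$ to (\ref{eq:kkt}) and expand each $K_\x$ to first order about its center $\z_j$. Since $t^2/\tau\to\theta$, we obtain from (\ref{eq:coef}) that
\[
t\hat h=\theta\sum_{l\in J}s_l\chi_l\,Q\Phi_l+o(1)\ \text{ in }\HM,\qquad|\chi_l-\omega\pi_l|\le3\zeta\pi_l+o(1).
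\]
Following \citet{Bang51}, choose the signs to maximize $\|\sum_{l\in J}s_l\pi_lQ\Phi_l\|$. Reversing $s_j$ cannot increase this norm, and therefore
\[
\Big\langle s_jQ\Phi_j,\ \sum_{l\in J}s_l\pi_lQ\Phi_l\Big\rangle\ge\pi_j\|Q\Phi_j\|^2 .
\]
In cluster $j$ it follows that
\[
\hat f(\x')-\hat f(\x)=\langle t\hat h,s_j\zeta\Phi_j\rangle+o(1)\ge\theta\zeta\Big(\omega\pi_j\|Q\Phi_j\|^2-3\zeta\max_{l\in J}\|\Phi_l\|^2\Big)-o(1).
\]
By (\ref{eq:generic}), $Q\Phi_j\ne0$. A small enough $\zeta$ gives (\ref{eq:tilt}).

\emph{Case (R2).} Take all $s_j=1$. In cluster $j$ we use
\[
\tau\big(\hat f(\x')-\hat f(\x)\big)=\sum_\z b_\z\big(K(\x',\z)-K(\x,\z)\big).
\]
Since $K$ is $C^2$ off the diagonal, a cluster $l\ne j$ contributes $O(|B_l|t+t^2)$. This is $o(\gamma)$, by (\ref{eq:bal}) and $t^2=o(v(t))$. A point $\z$ of cluster $j$ contributes
\[
-\theta\gamma\,b_\z\Big(\Big|\frac{\x'-\z}t\Big|^\beta-\Big|\frac{\x-\z}t\Big|^\beta\Big)+o(\gamma).
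\]
Let $\z$ be the outlier. On the segment between $(\x-\z)/t$ and $(\x'-\z)/t$, the first coordinate is at least $1$ and the squared length is at most $5$. So the difference in parentheses is at least $\beta\zeta/5$.

Let $\z$ be a bulk point whose row is at distance $rt$ from that of $\x$. The absolute value of the difference is then at most $\varphi(r)=(r^2+9\zeta^2)^{\beta/2}-r^\beta$. By concavity of $u\mapsto u^{\beta/2}$, the function $\varphi$ is nonincreasing, and
\[
\varphi(r)\le\min\{(3\zeta)^\beta,\ (3\zeta)^2r^{\beta-2}\}\le(3\zeta)^{1+\beta/2}\,r^{\beta/2-1}.
\]
The average of $\varphi$ over the $N$ rows is at most $\varphi(0)/N+2\int_0^1\varphi$. With (\ref{eq:coef}), this yields
\[
\hat f(\x')-\hat f(\x)\ge\theta\pi_j\Big(\frac{\omega\beta\zeta}5-\frac{(3\zeta)^\beta}N-\frac4\beta(3\zeta)^{1+\beta/2}\Big)-o(1).
\]
If $d=1$, then $\beta>1$, and we take $N=1$ and $\zeta$ small. If $d\ge2$, we take $\zeta$ small and then $N$ large. In both cases (\ref{eq:tilt}) follows.

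\paragraph{Step 5: conclusion.} By (\ref{eq:tilt}), at most one point in each row has $|\hat f-1|<c_2/2$. At the other three, $\min(w_1,1-w_1)=o(1)$ because $\rho\to0$. So the mean of $\min(w_1,1-w_1)$ over each bulk is at most $1/8+o(1)$. By (\ref{eq:mean}), for large $n$ we have $\bar w_j\le5/8$ in $A_1$ and $\bar w_j\ge1/4$ in $A_2$. Finally,
\[
[1-2w]_+=1-w-\min(w,1-w),\qquad[2w-1]_+=w-\min(w,1-w).
\]
Both integrals in the definition of $D_n$ are therefore at least $0.499/8-o(1)$, on an event of probability tending to one. Hence $D_n>1/20$ for large $n$, as required.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Proof of Theorem~\ref{thm:exact}}

Sufficiency follows from Theorem~\ref{thm:pos} and Propositions~\ref{prop:df} and~\ref{prop:ex}. Necessity of (c) follows from Theorem~\ref{thm:neg} and Proposition~\ref{prop:ex}.

For (a), suppose that $\bar\gamma_n\ge c>0$ along a subsequence. Take distinct points with $\|K_\x-K_{\x'}\|^2\le c/8$, and give mass $1/2$ to each of $(\x,1)$ and $(\x',-1)$. When both labels are observed, (\ref{eq:norm}) gives $\hat f(\x)-\hat f(\x')\le(1+\rho)/2$. If $\hat f(\x')\ge0$, then $\hat\eta(\x')\ge1/2$. Otherwise $w_1(\hat f(\x))\ge1/(1+\sqrt e)>1/3$, so $\hat\eta(\x)<3/4$. In either case the $L_1$ error is at least $1/8$.

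For (b), we examine the effect of changing one label.

\begin{lemma}\label{lem:flip}
Fix all the data except $y_i$, and suppose that both labels occur among the other observations. Let $\hat f^\pm=\hat\alpha^\pm+\hat h^\pm$ be the solutions for $y_i=\pm1$. Put $\Delta=(\hat f^+-\hat f^-)/\rho$ and $g=(\hat h^+-\hat h^-)/\rho$. If $q\in\HM$ satisfies $q(\x_i)=1$ and $q(\x_j)=0$ for $j\ne i$, then
\[
\Delta(\x_i)\ge\frac1{n\lambda\|q\|^2+1/4},\qquad\|g\|\le\|q\|\,\Delta(\x_i).
\]
\end{lemma}

\begin{proof}
Subtracting the two versions of (\ref{eq:kkt}) gives $n\rho\tau g=\sum_jr_jK_{\x_j}$, where $r_j$ is the change in $a(\x_j,y_j)$. Also $(\hat\alpha^+-\hat\alpha^-)\sum_jr_j=0$. For $j\ne i$ we have $r_j\Delta(\x_j)\le0$, because $w_1$ and $-w_2$ are decreasing. Moreover $r_i=w_1(\hat f^+(\x_i))+w_2(\hat f^-(\x_i))>0$. Taking inner products with $g$ and $q$ gives
\[
n\rho\tau\|g\|^2\le r_i\Delta(\x_i),\qquad r_i\le n\rho\tau\|g\|\,\|q\|.
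\]
Hence $0<\|g\|\le\|q\|\Delta(\x_i)$ and $r_i\le n\lambda\|q\|^2\Delta(\x_i)$. On the other hand, $S>1$ and $|w_1'|\le1/(4\rho)$ give $r_i\ge1-\Delta(\x_i)/4$.
\end{proof}

Assume (a), so that $\lambda_n\to0$, and suppose that $\NM(\lambda_n)\ge cn$ along a subsequence. We take $\eta\equiv3/4$. The condition on the labels in Lemma~\ref{lem:flip} is then independent of the inputs and holds with probability tending to one. By Proposition~\ref{prop:link}-(i), $\rho p_\rho'\ge1/40$ wherever $5/8\le p_\rho\le7/8$. Each value of $y_i$ has probability at least $1/4$. Averaging over $y_i$ alone, we therefore have, for $b>0$,
\begin{equation}\label{eq:two}
\EB_{y_i}|\hat\eta(\x)-3/4|\ge\tfrac14\min\{1/8,\ b/40\}\quad\text{whenever }|\Delta(\x)|\ge b .
\end{equation}

\paragraph{Mat\'ern kernels.} We use bump functions around isolated sample points, as \citet{RZ19} did for interpolation. Let $P_X$ be uniform, and divide $[0,1]^d$ into cubes of side $1/k$, where $k=\lceil n^{1/d}\rceil$. For such a cube $B$, let $B'$ be the concentric cube of side $\theta/k$, where $0<\theta\le1/2$. With probability tending to $\theta^d/e$, exactly one input $\x_i$ lies in $B$, and it lies in $B'$.

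On this event let $q$ be a rescaled copy of a fixed smooth function, supported inside $B$ and equal to one on the concentric cube of side $1/(2k)$. Then $\|q\|\le Ck^\nu$. Since $\lambda\le(cn)^{-1-2\nu/d}$, the quantity $n\lambda\|q\|^2$ is bounded. Lemma~\ref{lem:flip} gives $\Delta(\x_i)\ge c_3$ for a constant $c_3>0$.

By Lemmas~\ref{lem:poly} and~\ref{lem:flip}, $\Delta$ is within $C\theta^\nu\Delta(\x_i)$ of a polynomial $\Pi$ of degree at most $\lfloor\nu\rfloor$ on $B'$. Fix $\theta$ with $C\theta^\nu\le1/8$. By equivalence of norms, $|\nabla\Pi|\le C(k/\theta)\sup_{B'}|\Pi|$ on $B'$. So $|\Pi|\ge\frac12\sup_{B'}|\Pi|$ on a fixed positive fraction of $B'$. There
\[
|\Delta|\ge\big(\tfrac7{16}-\tfrac18\big)\Delta(\x_i)\ge c_3/4.
\]
By (\ref{eq:two}), $\EB\int_B|\hat\eta-3/4|\,dP_X\ge c_4k^{-d}$ for a constant $c_4>0$. Summing over the cubes shows that $\hat\eta_n$ is not consistent.

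\paragraph{The Gaussian kernel.} Here $\log(1/\lambda_n)\ge c'n^{1/d}\log n$ for large $n$ in the subsequence. For a probability measure $\mu$ on $[0,1]$, let $D_n(\mu)$ be the expected $L_1$ error when $P_X=\mu^{\otimes d}$. This is a weakly continuous function of $\mu$.

Fix $\mu$, with quantile function $F^{-1}$, and put $k=\lfloor\theta n^{1/d}\rfloor$. Let $\mu^{(k)}$ be uniform on the points
\[
(1-1/k)F^{-1}(j/k)+j/k^2,\qquad j=1,\dots,k.
\]
These points lie in $[0,1]$ and are $k^{-2}$-separated, and $\mu^{(k)}\to\mu$ weakly.

For a point $\z$ of the product grid, let $\Pi_\z$ be its tensor Lagrange polynomial. It has degree less than $k$ in each variable, and the absolute values of its coefficients sum to at most $(2k^2)^{dk}$. The function $q(\x)=\Pi_\z(\x)\exp((|\z|^2-|\x|^2)/\sigma^2)$ equals one at $\z$ and vanishes on the rest of the grid. By (\ref{eq:onb}), $\|q\|^2\le\exp(Ck\log k)$, where $C$ depends only on $d$ and $\sigma$. We can therefore fix $\theta>0$, independently of $\mu$, so that $n\lambda\|q\|^2\le1$ for large $n$.

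Under the product of the $\mu^{(k)}$, each grid point is sampled exactly once with probability tending to $\theta^{-d}\exp(-\theta^{-d})$. Lemma~\ref{lem:flip} then gives $\Delta\ge4/5$ at that point. By (\ref{eq:two}), $D_n(\mu^{(k)})>c_5$ for all large $n$ in the subsequence, where $c_5>0$ does not depend on $\mu$. Lemma~\ref{lem:baire} provides a single measure with $D_n>c_5$ infinitely often. This proves the necessity of (b).

\end{document}
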